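# Continuous decompositions of 3-tensors and the maximal rank of $m\times n\times 3$ tensors with $n\ge 2m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sumi, Miyazaki and Sakata proved that a real or complex $m\times n\times3$ tensor with $m<n$ has rank at most $m+n-1$. We prove the bound $\lfloor(3m+n)/2\rfloor$ and show that it is the exact maximal rank for $2m\le n\le 3m$. In contrast, if the factors must depend continuously on the tensor and $m\le n\le 2m$, then $m+n-1$ terms are necessary, already near one particular tensor. A continuous decomposition of all $n\times n\times 3$ tensors needs at least $9n/4-3$ terms. We also give lower bounds for continuous decompositions with $p$ slices.

## 1 Introduction

Three-way data are often analysed by writing them as a sum of rank one tensors. Two questions arise for arrays of a given size: how many terms suffice for every array, and how many are needed if a small change of the data should cause only a small change of the factors. The first number is the maximal rank $\operatorname{max.rank}_{\mathbb F}(m,n,p)$. Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

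For two slices the maximal rank is known exactly (Ja'Ja' [9]). For more slices, Atkinson and Stephens [2] and Atkinson and Lloyd [1] obtained upper bounds over $\mathbb C$ by adding a diagonal tensor. Sumi, Miyazaki and Sakata [11] adapted this method to $\mathbb R$ by a perturbation argument. They proved
$$\operatorname{max.rank}_{\mathbb F}(m,n,p)\le m+\frac{n(p-1)}2\quad(m\le n),\qquad \operatorname{max.rank}_{\mathbb F}(m,n,3)\le m+n-1\quad(m<n).$$
They also proved the bound $2n-1$ for $n\times n\times 3$ tensors whose slices span a space containing a non-zero singular matrix.

Recently Buczyński and Michałek [6] found the leading term of the maximal rank when the three sizes grow proportionally. That result does not cover a fixed number of slices. For sizes $m\times n\times(mn-k)$, which were studied in [2], Bshouty [5] showed that the maximal rank can be far larger than the value $mn-\lceil k/2\rceil$ suggested by pencils.

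The purpose of this paper is to see how far the bounds of [11] can be lowered. The answer depends on which of the two questions is asked.

In Section 3 we consider decompositions with continuous factors. The perturbation argument of [11] produces such decompositions. We prove that near the tensor $(O;O;(E_m,O))$, with $m\le n\le 2m$, they need at least $m+n-1$ terms. Near $(O;\cdots;O;E_n)$ they need at least $(p+1)n/2-(p^2-1)/4$ terms, while $(p+1)n/2$ suffice for odd $p$. See Proposition 3.1 and Theorem 3.4. On the whole space of $n\times n\times p$ tensors they need at least
$$\frac{(p+2)n}{2}-\frac n{p+1}-\frac{p(p+1)}4$$
terms (Theorem 3.5). So for fixed $p\ge2$ and large $n$, no continuous formula valid for all tensors attains the bound $(p+1)n/2$. The use of cohomology to obstruct continuous solutions of algebraic problems is familiar from Smale [10]. We know of no earlier bounds of this kind for tensor decompositions.

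In Section 4 we drop continuity and prove
$$\operatorname{max.rank}_{\mathbb F}(m,n,3)\le\left\lfloor\frac{3m+n}2\right\rfloor,$$
with equality for $2m\le n\le3m$ (Theorem 4.4). This improves $m+n-1$ whenever $n\ge m+3$. Since the value is $3m$ for $n\ge 3m$, it determines the maximal rank for all $n\ge2m$. We do not determine the maximal rank for $m\le n<2m$, nor the exact length of a shortest continuous decomposition.

## 2 Preliminaries

**Notation.**

1. As in [11], an $m\times n\times p$ tensor is written $T=(A_1;\cdots;A_p)$, and $PTQ=(PA_1Q;\cdots;PA_pQ)$. The identity matrix of size $m$ is $E_m$.
2. $H_m$ is the space of linear maps $g\colon\mathbb F^3\to\mathbb F^m$. It is dual to $\mathbb F^m\otimes\mathbb F^3$ by $\langle g,u\otimes x\rangle=u^Tg(x)$. For a subspace $K\subset H_m$ we put $K(x)=\{g(x)\mid g\in K\}$.
3. The $n$ columns of an $m\times n\times3$ tensor $T$ are elements of $\mathbb F^m\otimes\mathbb F^3$. Their annihilator in $H_m$ is denoted by $T^\perp$.
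4. Varieties are defined over $\mathbb F$ and may be reducible. $\mathrm{CH}_k(Z)$ is the group of $k$-dimensional cycles on $Z$ modulo rational equivalence.
5. Singular cohomology is taken on the spaces of $\mathbb F$-points, with coefficients in $\mathbb Z/2$. We put $\epsilon=\dim_{\mathbb R}\mathbb F$.

**Definition 2.1** A *continuous decomposition of length $r$* on a set $\Omega\subset\mathbb F^{m\times n\times p}$ consists of continuous maps $u_j,v_j,c_j$ from $\Omega$ to $\mathbb F^m,\mathbb F^n,\mathbb F^p$ such that $T=\sum_{j=1}^ru_j(T)\otimes v_j(T)\otimes c_j(T)$ for all $T\in\Omega$.

**Definition 2.2** A subspace $K\subset H_m$ is *reflexive* if it contains every $g\in H_m$ such that $g(x)\in K(x)$ for all $x\in\mathbb F^3$.

The relation between reflexivity and rank one elements is classical (see [3]).

**Lemma 2.3** *For an $m\times n\times3$ tensor $T$,*
$$\operatorname{rank}_{\mathbb F}T=3m-\max\{\dim K\mid K\subset T^\perp\text{ is reflexive}\}.$$

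*Proof.* The rank is the least dimension of a subspace of $\mathbb F^m\otimes\mathbb F^3$ which contains the columns of $T$ and is spanned by rank one elements [11, Lemma 2.3]. An element $u\otimes x$ lies in $K^\perp$ exactly when $u$ annihilates $K(x)$. So the annihilator of all such elements is $\{g\mid g(x)\in K(x)\text{ for all }x\}$. Hence they span $K^\perp$ if and only if $K$ is reflexive. ∎

We quote two standard results. The first is [7, Propositions 1.8, 1.9 and 14.6.5].

**Lemma 2.4**

1. *If $Z_1\subset Z$ is closed, then $\mathrm{CH}_k(Z_1)\to \mathrm{CH}_k(Z)\to \mathrm{CH}_k(Z\setminus Z_1)\to0$ is exact.*
2. *If $Z$ is an open subset of an affine bundle of rank $e$ over $B$, then the pull-back $\mathrm{CH}_{k-e}(B)\to \mathrm{CH}_k(Z)$ is surjective.*
3. *If $Z$ is a Grassmann bundle over $B$, then $\mathrm{CH}_k(Z)$ is a direct sum of groups $\mathrm{CH}_j(B)$ with $j\le k$.*

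For the second, see [7, Chapter 19] over $\mathbb C$, and [4] and [8] over $\mathbb R$.

**Theorem 2.5** *For every smooth quasi-projective variety $Y$ of pure dimension and every closed subvariety $R$, there are homomorphisms $\mathrm{cl}\colon \mathrm{CH}_{\dim Y-c}(R)\to H^{\epsilon c}(Y,Y\setminus R)$ with the following properties.*

1. *If $R'\subset R$ is closed, smooth and of codimension $c$ in $Y$, then $\mathrm{cl}[R']$ is the image of the Thom class of $R'$.*
2. *If $f\colon X\to Y$ is a morphism of such varieties, then $f^*\circ\mathrm{cl}=\mathrm{cl}\circ f^!$. Here $f^!\colon \mathrm{CH}_{\dim Y-c}(R)\to \mathrm{CH}_{\dim X-c}(f^{-1}R)$ is the refined pull-back, which is restriction when $f$ is an open immersion.*

## 3 Continuous decompositions

In this section $m\le n$ and $p\ge2$. For an $m\times n$ matrix $A$ we write $[A]=(O;\cdots;O;A)$, and we put $T_0=[(E_m,O)]$. We first record what the construction of [2] and [11] gives.

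**Proposition 3.1 (cf. [11, Theorem 3.4])**

1. *If $p$ is odd, there is a continuous decomposition of length $m+n(p-1)/2$ on a neighbourhood of $T_0$.*
2. *There is a continuous decomposition of length $m+n\lceil p/2\rceil$ on $\mathbb F^{m\times n\times p}$.*

*Proof.* Let $\Lambda=\mathrm{Diag}(1,\ldots,m)$ and $D=((E_m,O);(\Lambda,O))$. For a pencil $((X,U);(Y,V))$ near $D$, we can write $X^{-1}Y=G\Lambda'G^{-1}$ over $\mathbb F$, with $G$ and the diagonal matrix $\Lambda'$ continuous. The pencil equals
$$XG\,\bigl((E_m,O);(\Lambda',V')\bigr)\begin{pmatrix}G^{-1}&G^{-1}X^{-1}U\\O&E_{n-m}\end{pmatrix},\qquad V'=(XG)^{-1}(V-YX^{-1}U).$$
Each column of the middle tensor is a single term with continuous factors. So there is a continuous decomposition of length $n$ near $D$.

For (1), let $T$ be near $T_0$. Its last slice is $(E_m,O)Q$ with $Q$ continuous and near $E_n$. Replace $T$ by $TQ^{-1}$. Group the first $p-1$ slices in pairs, add $D$ to each pair, and decompose each pair as above. The added copies of $D$ and the last slice are accounted for by one diagonal tensor, which takes $m$ terms.

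For (2), we may assume that $p$ is even, by appending a zero slice. The same construction gives $m+np/2$ terms on a ball $\|T\|\le\eta$. For arbitrary $T$, write $T=t\,(T/t)$ with $t=\max\{1,\|T\|/\eta\}$. ∎

We turn to lower bounds. Fix integers $r$ and $\rho$ with $1\le\rho\le m$, and put
$$Y=\mathbb F^{m\times n\times p}\setminus\{[A]\mid\operatorname{rank}A<\rho\},\qquad R=\{[A]\mid\operatorname{rank}A=\rho\}.$$
Let $R'\subset R$ be the set where the last $m-\rho$ rows of $A$ vanish. Both $R$ and $R'$ are smooth and closed in $Y$, and $\dim R'=\rho n$. Let $\mathcal P_\rho\subset R$ be the compact set of tensors $[(\Pi,O)]$, where $\Pi$ is an orthogonal projection of $\mathbb F^m$ of rank $\rho$. Note that $\mathcal P_m=\{T_0\}$.

A decomposition of length $r$ is an expression $T=PGQ$ with a diagonal $r\times r\times p$ tensor $G$. We allow $G$ to be arbitrary. Let
$$X=\{(P,G,Q)\in\mathbb F^{m\times r}\times\mathbb F^{r\times r\times p}\times\mathbb F^{r\times n}\mid PGQ\in Y\},$$
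let $f(P,G,Q)=PGQ$, and put $Z=f^{-1}(R)$. Let $Z_{ab}\subset Z$ be the set where $\operatorname{rank}P=a$ and $\operatorname{rank}Q=b$. The class $f^![R']$ lies in $\mathrm{CH}_\kappa(Z)$, where
$$\kappa=pr^2+(m+n)r-pmn+\rho n.$$
In the next two lemmas we assume
$$(pa-r)(pb-r)<(pm-r)(pn-r)\quad\text{for }\rho\le a\le m,\ \ \rho\le b\le n,\ \ (a,b)\ne(m,n).\tag{$*$}$$
Equivalently, $(a+b)r-pab>(m+n)r-pmn$ for these pairs.

**Lemma 3.2** *Under $(*)$, the class $f^![R']$ is represented by a cycle whose support $W$ has the following properties.*

1. *$W$ lies in the Zariski closure of $Z_{mn}$.*
2. *The tensors $G$ occurring in $W$ lie in a closed subvariety $\Sigma$ of dimension at most $\kappa-m^2-n^2$.*

*Proof.* By the map $[A]\mapsto\operatorname{im}A$, the variety $R$ is an open subset of a vector bundle of rank $\rho n$ over the Grassmannian $\mathrm{Gr}(\rho,m)$. So $\mathrm{CH}_k(R)=0$ for $k<\rho n$.

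Let $B_{ab}$ be the variety of triples $([A],I,N)$ with
$$[A]\in R,\qquad \operatorname{im}A\subset I\subset\mathbb F^m,\qquad N\subset\ker A,\qquad \dim I=a,\qquad \dim N=n-b.$$
It is obtained from $R$ by two Grassmann bundles. Hence $\mathrm{CH}_k(B_{ab})=0$ for $k<\rho n$.

Map $Z_{ab}$ to $B_{ab}$ by $(P,G,Q)\mapsto(PGQ,\operatorname{im}P,\ker Q)$. Over a given triple, $P$ is any surjection $\mathbb F^r\to I$ and $Q$ is any injection $\mathbb F^n/N\to\mathbb F^r$. The condition $PGQ=[A]$ then consists of $pab$ independent linear equations on $G$. Thus $Z_{ab}$ is an affine bundle of rank $pr^2-pab$ over an open subset of a vector bundle of rank $(a+b)r$ on $B_{ab}$. By Lemma 2.4,
$$\mathrm{CH}_k(Z_{ab})=0\quad\text{for }k<pr^2+(a+b)r-pab+\rho n.$$
By $(*)$ this includes $k=\kappa$ whenever $(a,b)\ne(m,n)$. Repeated use of Lemma 2.4 (1) gives $\mathrm{CH}_\kappa(Z\setminus Z_{mn})=0$. So the restriction $\mathrm{CH}_\kappa(Z)\to \mathrm{CH}_\kappa(Z_{mn})$ is injective.

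On $Z_{mn}$, the condition $PGQ\in R$ depends only on $G$, the row space $U$ of $P$ and the column space $V$ of $Q$. Hence $Z_{mn}$ is an open subset of a vector bundle of rank $m^2+n^2$ over a variety of triples $(U,G,V)$. By Lemma 2.4 (2), the restriction of $f^![R']$ is represented by the pull-back of a cycle of dimension $\kappa-m^2-n^2$ on that variety. By injectivity, the closure of this pull-back in $Z$ represents $f^![R']$. It has both properties. ∎

Suppose that a continuous decomposition of length $r$ is given on an open set $\Omega\supset\mathcal P_\rho$. Write it as $T=P(T)G(T)Q(T)$. Here $P$ has columns $u_j$, $Q$ has rows $v_j^T$, and $G=\sum_je_j\otimes e_j\otimes c_j$.

**Lemma 3.3** *Under $(*)$, there are a compact set $B\subset\Omega$ and a number $\eta>0$ with the following property. For every continuous $G'\colon B\to\mathbb F^{r\times r\times p}$ with $\|G'-G\|<\eta$ on $B$, there is $T\in B$ such that $(P(T),G'(T),Q(T))\in W$.*

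*Proof.* We may assume $\Omega\subset Y$. Let $\theta=\mathrm{cl}[R']\in H^*(Y,Y\setminus R)$. The set $R'$ is a fibre of the submersion $R\to\mathrm{Gr}(\rho,m)$. So, under the Thom isomorphism for $R\subset Y$, the class $\theta$ corresponds to the pull-back of the class of a point of $\mathrm{Gr}(\rho,m)$. The set $\mathcal P_\rho$ maps homeomorphically onto this compact manifold. Hence that pull-back is non-zero on $\Omega\cap R$, and $\theta$ is non-zero on $(\Omega,\Omega\setminus R)$.

Choose a relative singular cycle in $(\Omega,\Omega\setminus R)$ on which $\theta$ takes the value $1$. Let $B$ be its support and $B_0$ the support of its boundary. Put $\sigma(T)=(P(T),G'(T),Q(T))$. If $\eta$ is small, then $\sigma(B)\subset X$, and the linear homotopy from $f\circ\sigma$ to the inclusion is a homotopy of maps $(B,B_0)\to(Y,Y\setminus R)$. Therefore $\sigma^*f^*\theta\ne0$.

On the other hand, $f^![R']$ restricts to zero on $Z\setminus W$. By Theorem 2.5, $f^*\theta$ vanishes on $(X\setminus W,X\setminus Z)$. So $\sigma(B)$ meets $W$. ∎

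We can now prove the local bound.

**Theorem 3.4** *Let $m\le n$ and $p\ge2$. A continuous decomposition on a neighbourhood of $T_0$ has length*
$$r\ge\min\left\{pm,\ \frac{(p-1)mn+m^2+n^2}{m+n+p-1}\right\}.$$
*In particular,*

1. *if $p=3$ and $m\le n\le2m$, then $r\ge m+n-1$;*
2. *if $m=n$, then $r\ge(p+1)n/2-(p^2-1)/4$.*

*Proof.* Suppose $r<pm$ and take $\rho=m$. Then $(*)$ holds. By Lemmas 3.2 and 3.3, $Z_{mn}$ is not empty, so $r\ge n$.

For an $r$-tuple $\lambda$ of linear maps $\lambda_j\colon\mathbb C^p\to\mathbb C^r\otimes\mathbb C^p$ and for $c=(c_1,\ldots,c_r)$, put
$$G^\lambda(c)=\sum_je_j\otimes\lambda_j(c_j).$$
The tuple $\lambda^0$ given by $\lambda_j^0(w)=e_j\otimes w$ yields the diagonal tensor. Call $\lambda$ *special* if there are $c$, a complex $m\times r$ matrix $P$ and an $n$-dimensional subspace $V\subset\mathbb C^r$ such that the first $p-1$ slices of $PG^\lambda(c)$ vanish on $V$ and the last slice has rank $m$.

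We claim that every $\lambda$ defined over $\mathbb F$ and close to $\lambda^0$ is special. Apply Lemma 3.3 to $G'(T)=G^\lambda(c(T))$. This gives a point of $Z$ in the closure of $Z_{mn}$. The last slice has rank $m$ because the point lies in $Z$. A suitable $V$ exists at each point of $Z_{mn}$, and its existence is a closed condition because Grassmannians are projective. This proves the claim. Hence the special tuples are Zariski dense.

Now we count them. We have $PG^\lambda(c)=\sum_ju_j\otimes\lambda_j(c_j)$, where the $u_j$ are the columns of $P$. If $c_j=0$, we may replace $u_j$ by $0$ and $c_j$ by any non-zero vector, without changing this tensor. After rescaling $u_j$ and $c_j$, we may assume that each $c_j$ has a coordinate equal to $1$. The new matrix $P$ still has rank $m$, since the last slice does.

Thus $c$, the row space of $P$ and $V$ depend on $(p-1)r+m(r-m)+n(r-n)$ parameters. When they are fixed, the map $\lambda\mapsto G^\lambda(c)$ is linear and surjective. So the vanishing on $V$ imposes $(p-1)mn$ independent linear equations on $\lambda$. Density therefore requires
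$$(p-1)r+m(r-m)+n(r-n)\ge(p-1)mn,$$
which is the asserted inequality.

For (1), use $(m+n)^2/(m+n+2)>m+n-2$ and $3m\ge m+n$. For (2), use
$$pn\ge\frac{(p+1)n^2}{2n+p-1}\ge\frac{(p+1)n}2-\frac{p^2-1}4.\qquad∎$$

By Proposition 3.1, the least length in case (1) is $m+n-1$ or $m+n$. On the whole space we may use a smaller $\rho$, and the bound becomes larger.

**Theorem 3.5** *Let $p\ge2$. A continuous decomposition on $\mathbb F^{n\times n\times p}$ has length*
$$r\ge\frac{(p+2)n}2-\frac n{p+1}-\frac{p(p+1)}4.$$
*In particular, $r\ge9n/4-3$ for $p=3$.*

*Proof.* Put $\beta=\frac{p+2}2-\frac1{p+1}=\frac{p(p+3)}{2(p+1)}$. We may assume $r<\beta n$, so that $r<pn$. Take
$$\rho=\max\{1,\ \lfloor2r/p\rfloor-n+1\}.$$
Then $\rho\le n$ and $p(n+\rho)>2r$. Hence $|pa-r|<pn-r$ for $\rho\le a<n$, and $(*)$ holds.

The diagonal $r\times r\times p$ tensors form a space $\Delta$ of dimension $pr$. If $\dim\Sigma+pr<pr^2$, there is an arbitrarily small tensor $G_1$ over $\mathbb F$ such that $G_1+\Delta$ misses $\Sigma$. Then $G'=G+G_1$ contradicts Lemma 3.3. So $\kappa-2n^2+pr\ge pr^2$, that is,
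$$(2n+p)r\ge(p+2)n^2-\rho n.$$

If $2r<pn$, then $\rho=1$ and $pr<p^2n/2$. This gives $r>(p+2)n/2-(p^2+2)/4$, which is enough.

If $2r\ge pn$, then $\rho\le2r/p-n+1$. Using $pr<p\beta n$ we obtain
$$\frac{2(p+1)}p\,r>(p+3)n-(1+p\beta).$$
Since $1+p\beta\le(p+1)^2/2$, it follows that $r>\beta n-p(p+1)/4$. ∎

For even $p$, Proposition 3.1 gives the upper bound $(p+2)n/2$. A regular decomposition of zero in the sense of [6] also yields a continuous decomposition on the whole space, by the implicit function theorem and rescaling. So Theorem 3.5 limits that method as well.

## 4 $\operatorname{max.rank}(m,n,3)$

By Lemma 2.3, the bound $(3m+n)/2$ means that every subspace $S\subset H_m$ contains a reflexive subspace of at least half its dimension. We find such a subspace by restricting to a conic.

Assume that $S(x)=\mathbb F^m$ for some $x$. Let $C\subset\mathbb P^2$ be a smooth conic, identified over $\mathbb F$ with $\mathbb P^1$ with coordinates $s,t$. Restriction identifies $H_m$ with the space of sections of $\mathcal E=\mathcal O_{\mathbb P^1}(2)^m$. Let $\mathcal F\subset\mathcal E$ be the subsheaf generated by $S$. It is a globally generated vector bundle of rank $m$.

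For a complex point $z$ of $C$, let $\mathfrak m_z$ be the maximal ideal and let $\mathcal F(z)=\mathcal F_z/\mathfrak m_z\mathcal F_z$, all taken over $\mathbb C$. Define $N_z\subset\mathcal F(z)$ as the image of

- $\mathcal F_z\cap\mathfrak m_z^2\mathcal E_z$, if $z$ is an $\mathbb F$-point;
- $\mathcal F_z\cap\mathfrak m_z\mathcal E_z$, otherwise.

Then $N_z$ lies in the kernel of $\mathcal F(z)\to\mathcal E(z)$. In particular, it is zero for all but finitely many $z$.

**Lemma 4.1** *The conic can be chosen so that $4\dim N_z\le2m-\deg\mathcal F$ for every $z$.*

*Proof.* Consider the matrix of linear forms whose columns are a basis of $S$. Its rank is less than $m$ only on finitely many irreducible complex curves $D$ and at finitely many further points. Over the local ring of such a curve $D$, it has a Smith form with exponents $e_1(D),\ldots,e_m(D)$. This Smith form is valid near all but finitely many points of $D$. A general conic avoids all these exceptional points and meets each $D$ transversally.

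If $\mathbb F=\mathbb R$, we also require that $C$ meet each real line among the $D$ in two real points. To arrange this, choose a real point on each such line and an affine chart containing these points. Then take a general conic close to a large circle enclosing them.

The sheaf $\mathcal E/\mathcal F$ has total length $2m-\deg\mathcal F$, and it has length $\sum_ie_i(D)$ at each point of $C\cap D$. Let $z\in C\cap D$.

If $D$ is a line defined over $\mathbb F$, then $z$ is an $\mathbb F$-point and $\dim N_z=\#\{i\mid e_i(D)\ge2\}$. Each of the two points of $C\cap D$ contributes at least $2\dim N_z$ to the length.

Otherwise $D$, together with its conjugate when $\mathbb F=\mathbb R$, meets $C$ in at least four points. Each contributes at least $\#\{i\mid e_i(D)\ge1\}\ge\dim N_z$. ∎

Call a subbundle $\mathcal G\subset\mathcal F$ *good* if it is defined over $\mathbb F$ and $\mathcal G(z)\cap N_z=0$ for every $z$.

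**Lemma 4.2** *If $\mathcal G$ is good, then $K=H^0(\mathcal G)$ is a reflexive subspace of $H_m$.*

*Proof.* Suppose $g(x)\in K(x)$ for all $x\in\mathbb F^3$. Since $C$ has infinitely many $\mathbb F$-points, $g$ is a rational section of $\mathcal G$. Assume that as such it has a pole of order $e\ge1$ at $z$. Let $\tau$ be a local parameter there. Then $\tau^eg$ has a non-zero class $\gamma\in\mathcal G(z)$.

If $z$ is not an $\mathbb F$-point, then $\gamma\in N_z$, because $\tau^eg\in\mathfrak m_z\mathcal E_z$.

If $z$ is an $\mathbb F$-point, choose $g'\in K$ with $g'(z)=g(z)$ in $\mathcal E(z)$. Then $\tau^e(g-g')$ lies in $\mathfrak m_z^2\mathcal E_z$ and also has class $\gamma$. Again $\gamma\in N_z$.

Both cases contradict goodness. So $g$ has no pole, and $g\in K$. ∎

**Lemma 4.3** *Let $S\subset H_m$ have dimension $k\le2m-2$, with $S(x)=\mathbb F^m$ for some $x$. Suppose that $S$ contains no pair $\ell_1y,\ \ell_2y$, where $0\ne y\in\mathbb F^m$ and $\ell_1,\ell_2$ are independent linear forms on $\mathbb F^3$. Then $S$ contains a reflexive subspace of dimension at least $k/2$.*

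*Proof.* Choose $C$ as in Lemma 4.1 and put
$$d=\deg\mathcal F,\qquad\delta=\max\{1,\max_z\dim N_z\},\qquad\nu=m-\delta,\qquad\mu=\max\{0,\lceil k/2\rceil-\nu\}.$$
We shall construct a good subbundle $\mathcal G\cong\mathcal O(1)^\mu\oplus\mathcal O^{\nu-\mu}$ with $H^0(\mathcal G)\subset S$. Since $\dim H^0(\mathcal G)=\nu+\mu\ge k/2$, Lemma 4.2 then finishes the proof.

First we construct the summand $\mathcal O(1)^\mu$, assuming $\mu>0$. As $k\le2m-2$, we have $\delta\ge2$. So Lemma 4.1 gives $4\delta\le2m-d$. In particular $\nu\ge m/2$, and hence $\mu<\nu$. Let
$$M=\{a\in H^0(\mathcal F(-1))\mid sa,\ ta\in S\}.$$
The bundle $\mathcal F$ is a sum of line bundles of non-negative degree. Hence $H^0(\mathcal F(-1))$ has dimension $d$, and $S$ has codimension $m+d-k$ in $H^0(\mathcal F)$. Therefore
$$\dim M\ge d-2(m+d-k)\ge2k-4m+4\delta=2(k-2\nu)\ge2\mu.$$

Regard the elements of $M$ as vectors of binary linear forms. Let $M_z$ be the kernel of evaluation at $z$ on $M\otimes_{\mathbb F}\mathbb C$. A non-zero $a\in M$ which vanishes at an $\mathbb F$-point has the form $\ell y$, with $\ell$ a binary linear form over $\mathbb F$ and $y\in\mathbb F^m$. Then $sa,ta$ is a pair excluded by the hypothesis. So $M_z=0$ for all $\mathbb F$-points, and hence for all but finitely many $z$.

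If $\mathbb F=\mathbb R$ and $z$ is not real, then $M_z$ and $M_{\bar z}$ have the same dimension. They meet in $0$, because a linear form with two zeros is zero. So $\dim M_z\le\frac12\dim M$.

Consequently, a general $\mu$-dimensional subspace $M'\subset M$ has injective evaluation at every complex point. The map $M'\otimes\mathcal O(1)\to\mathcal F\to\mathcal E$ is then injective on all fibres. So $M'\otimes\mathcal O(1)$ is a good subbundle of $\mathcal F$, and its sections $sM'+tM'$ lie in $S$. If $\mu=0$, we start instead from the zero subbundle.

Next we add trivial summands. Let $\mathcal G$ be good and of rank less than $\nu$. The bundle $\mathcal F/\mathcal G$ has rank at least $2$ and is generated by $S$. Since $C$ is a curve, a general $g\in S$ has nowhere vanishing image in it. Moreover $\dim(\mathcal G(z)+N_z)<m$. So a general $g$ has its value outside $\mathcal G(z)+N_z$ at each of the finitely many $z$ with $N_z\ne0$. These conditions hold on a non-empty Zariski open subset of $S\otimes_{\mathbb F}\mathbb C$, and hence for some $g\in S$. Then $\mathcal G\oplus\mathcal Og$ is good. We repeat this step until the rank is $\nu$. ∎

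Now we prove the main result of this section.

**Theorem 4.4** *For all $m,n\ge1$,*
$$\operatorname{max.rank}_{\mathbb F}(m,n,3)\le\left\lfloor\frac{3m+n}2\right\rfloor,$$
*and equality holds if $2m\le n\le3m$.*

*Proof.* We prove the upper bound by induction on $m$. For $m=1$ the rank is at most $\min\{3,n\}$, so let $m\ge2$. We may assume that the columns of the given tensor $T$ are independent. Put $S=T^\perp$ and $k=\dim S=3m-n$.

If $n\le m$, then $\operatorname{rank}_{\mathbb F}T\le m+n$ by [11, Theorem 3.4]. If $n=m+1$, then $\operatorname{rank}_{\mathbb F}T\le2m$ by [11, Theorem 4.8]. Both bounds suffice, so we assume $k\le2m-2$.

Suppose that $S$ contains a pair $\ell_1y,\ell_2y$ as in Lemma 4.3. Then the $1\times n\times3$ tensor $y^TT$ has rank at most $1$. After a change of basis it is a row of $T$. Removing this row, we get $\operatorname{rank}_{\mathbb F}T\le1+(3(m-1)+n)/2$ by induction.

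Suppose next that $S(x)\ne\mathbb F^m$ for all $x$. Choose a linear map $\pi\colon\mathbb F^m\to\mathbb F^{m-1}$ which is injective on $S(x)$ for general $x$. Then $g\mapsto\pi g$ is injective on $S$. By induction and Lemma 2.3, there is $K\subset S$ with $\dim K\ge k/2$ such that $\pi K$ is reflexive in $H_{m-1}$. If $g(x)\in K(x)$ for all $x$, then $\pi g=\pi g'$ for some $g'\in K$. For general $x$ we have $(g-g')(x)\in S(x)\cap\ker\pi=0$, so $g=g'$. Thus $K$ is reflexive.

In the remaining case, Lemma 4.3 provides a reflexive $K\subset S$ with $\dim K\ge k/2$. In both of these cases, Lemma 2.3 gives $\operatorname{rank}_{\mathbb F}T\le3m-k/2=(3m+n)/2$.

For the lower bound we use the familiar pencils with Jordan blocks of size two (cf. [2], [9]). Let $k=3m-n$ with $0\le k\le m$, and let $h=\lfloor k/2\rfloor$. Write $\mathbb F^m=\mathbb F^h\oplus\mathbb F^h\oplus\mathbb F^{m-2h}$ and put
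$$g_{a,b}(x)=(x_1a+x_2b,\ x_1b,\ 0)\qquad(a,b\in\mathbb F^h).$$
Let $S$ be spanned by these maps, together with $x_1e_m$ if $k$ is odd. Then $\dim S=k$, so $S=T^\perp$ for some $m\times n\times3$ tensor $T$.

Let $K\subset S$ have dimension greater than $\lceil k/2\rceil$. The pairs $(a,b)$ with $g_{a,b}\in K$ form a space of dimension greater than $h$. This dimension is the sum of the dimensions of $\{a\mid g_{a,0}\in K\}$ and $\{b\mid g_{a,b}\in K\text{ for some }a\}$. So these two subspaces of $\mathbb F^h$ share a non-zero vector $b$. Thus $g_{b,0}\in K$, and $g_{a,b}\in K$ for some $a$.

The map $g(x)=(x_2b,0,0)$ is not in $S$. But $g(x)=(x_2/x_1)\,g_{b,0}(x)$ if $x_1\ne0$, and $g(x)=g_{a,b}(x)$ if $x_1=0$. Hence $K$ is not reflexive. By Lemma 2.3,
$$\operatorname{rank}_{\mathbb F}T\ge3m-\lceil k/2\rceil=\lfloor(3m+n)/2\rfloor.\qquad∎$$

We close with some small sizes, which follow from Theorems 3.4 and 4.4.

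**Proposition 4.5**

1. $\operatorname{max.rank}_{\mathbb F}(4,8,3)=10$.
2. $\operatorname{max.rank}_{\mathbb F}(5,10,3)=12$.
3. $\operatorname{max.rank}_{\mathbb F}(6,12,3)=15$.

*In these sizes, a continuous decomposition near $T_0$ has length at least $11$, $14$ and $17$ respectively.*

The two fields have the same maximal rank for $n\ge2m$, but a real tensor can be extremal over $\mathbb R$ without being so over $\mathbb C$. For example, let $m$ be even, let $J$ be a real matrix with $J^2=-E_m$, and let
$$T=((E_m,O);(J,O);(O,E_m)),$$
of size $m\times2m\times3$. Since $J$ is diagonalizable over $\mathbb C$, we have $\operatorname{rank}_{\mathbb C}T=2m$. Over $\mathbb R$, the space $T^\perp$ consists of the maps $x_2y-x_1J^Ty$ with $y\in\mathbb R^m$. A subspace $K$ of dimension greater than $m/2$ contains the maps belonging to $y$ and to $J^Ty$ for some $y\ne0$. Then $x_1y\in K(x)$ for every real $x$, although $x_1y\notin T^\perp$. Hence $\operatorname{rank}_{\mathbb R}T=5m/2$.
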